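# A MESH RATIO THRESHOLD FOR DATA REDUCTION BY CUBIC SPLINE INTERPOLATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** From $n+1$ data points we want to keep at most $k+1$, including the end points and never omitting $d$ consecutive points. The natural cubic spline through the kept points should be as close as possible, in the $L_p$ norm, to the one through all the points. With linear interpolation this is a constrained shortest path problem, studied by Dahl and Realfsen. We show that the cubic problem has a sharp complexity threshold in the largest ratio $\rho$ between neighboring data intervals. For each fixed $p\ge1$, rational or infinite, there is an explicit number $q_p$ such that the instances with $\rho^d\le q_p$ have a fully polynomial approximation scheme. For fixed $d\ge2$ and any fixed larger bound on $\rho$, approximation within a factor $2^{n^{1-\varepsilon}}$ is NP-hard. For the maximum norm and $d=2$ the threshold is the golden ratio. In the maximum norm, exact solution is NP-hard already for equally spaced data.

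**Keywords:** Data reduction, cubic spline, constrained shortest path, hardness of approximation.

## 1. Introduction.

A sampled curve can be stored compactly by discarding some of the samples and recovering the curve by interpolation. When the recovered curve has to be smooth, the usual interpolant is a cubic spline. One must then decide which samples to keep.

For linear interpolation this question is well understood. The error between two consecutive kept points does not depend on the other kept points, so the selection is a path problem, see Imai and Iri [8]. Dahl and Realfsen [3] bound the number of segments and obtain a cardinality constrained shortest path problem, which is polynomially solvable however the data are spaced. For *2-graphs*, where no two consecutive points are omitted, they prove that the natural linear program is integral and give a combinatorial algorithm. They close by proposing splines as a harder subject for further work.

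For splines there are well established heuristics, such as the knot removal method of Lyche and Mørken [10], and the error of a single removal is analyzed in [4]. We are not aware of an earlier complexity result for choosing the interpolation points of a cubic spline.

This paper determines how far the tractability found in [3] extends to natural cubic splines. Suppose that fewer than $d$ consecutive points may be omitted, and that neighboring data intervals differ in length by a factor at most $\rho$. If $\rho^d$ is at most a certain number $q_p$, constrained shortest paths still yield an $L_p$ error within a factor $1+\varepsilon$ of the optimum (Corollary 3.3). For fixed $d\geq 2$ and any fixed larger bound on $\rho$, no polynomial algorithm guarantees the factor $2^{n^{1-\varepsilon}}$ unless P = NP (Theorem 5.1). In the maximum norm the approximation scheme cannot be replaced by an exact polynomial algorithm unless P = NP, even for equally spaced data in a 2-graph (Theorem 5.3).

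The analytic tools are classical. The exponential growth of splines that vanish at their knots goes back to Birkhoff and de Boor [1]. The number $q_\infty=(3+\sqrt5)/2$ is the known critical mesh ratio for boundedness of cubic spline interpolation, see Marsden [11], Zmatrakov [12] and de Boor [2]. Lemmas 2.1 and 2.2 are versions of these facts in the form we need. Our contribution is to show that the stability threshold is also a computational one. Exponential decay was used to obtain an approximation scheme for banded quadratic problems with indicator variables in [7], and reductions from subset sum were used for variants of polygonal curve simplification in [9].

Section 2 defines the problem and collects facts about splines. Section 3 contains the algorithms. In Section 4 a subset sum instance is encoded in equally spaced data, and in Section 5 the encoding is turned into the two lower bounds.

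Throughout, $p\in[1,\infty]$ is fixed and is rational or infinite. We put $\theta=1+1/p$ and write $\|\cdot\|$ for the $L_p$ norm. Input numbers are rational and written in binary. The letter $C$ denotes positive constants, not always the same, that depend only on the fixed parameters.

## 2. Spline subinterpolants and null splines.

Let $Z$ be a set of *sites* $t_0<\dots<t_n$, with a data value at each site. The intervals $[t_{i-1},t_i]$ are the *data intervals*. The *local mesh ratio* $\rho\ge1$ is the largest ratio between the lengths of two neighboring data intervals.

For $S\subseteq Z$ with $t_0,t_n\in S$, let $f_S$ be the natural cubic spline that interpolates the data on $S$. Thus $f_S$ is twice continuously differentiable, it is a cubic between consecutive sites of $S$, and $f_S''(t_0)=f_S''(t_n)=0$. The *error* is $e_S=f_Z-f_S$ on $[t_0,t_n]$.

The *$d$-graph* has node set $Z$ and arcs $(t_i,t_j)$ for $0<j-i\le d$. We call $S$ *feasible* if it is the node set of a $t_0t_n$-path with at most $k$ arcs in this graph, and we assume that such a path exists. The *spline approximation problem* (SAPX) is

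$$\mathrm{OPT}=\min\{\|e_S\| : S \text{ is feasible}\}.$$

We allow $d=\infty$, which puts no restriction on the gaps. In that case $\rho^d$ means $1$ if $\rho=1$ and $\infty$ otherwise.

The threshold is defined as follows. For $q\ge1$, let $\beta(q)$ be the largest eigenvalue of

$$\mathbf A_q=\begin{pmatrix}2&1\\3/q&2/q\end{pmatrix}.$$

This is the root $\beta>2$ of $(\beta-2)(q\beta-2)=3$, and it decreases with $q$. Hence there is a unique $q_p>1$ with

$$\beta(q_p)=q_p^{\theta},\tag{2.1}$$

and $\beta(q)<q^\theta$ for $q>q_p$. For $p=\infty$ the equation gives $(q+1)(q^2-3q+1)=0$. Therefore $q_p\le q_\infty=(3+\sqrt5)/2<3$.

We need some elementary facts about a cubic $g$ on an interval $I=[s,s+h]$. Equivalence of norms and scaling give

$$\max_I|g^{(\nu)}|\le Ch^{-\nu-1/p}\|g\|_{L_p(I)}\qquad(0\le\nu\le3).\tag{2.2}$$

If $g$ vanishes at both ends of $I$ and has slopes $\mu,\mu'$ there, then

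$$\max_I|g|\le\frac h4\max(|\mu|,|\mu'|),\qquad g''(s)=-\frac{4\mu+2\mu'}h,\qquad g''(s+h)=\frac{2\mu+4\mu'}h.\tag{2.3}$$

Call the column vector $(g',g''/2)$ the *state* of $g$. By (2.3), the state at $s+h$ is $-\mathbf T(h)$ times the state at $s$, where

$$\mathbf T(h)=\begin{pmatrix}2&h\\3/h&2\end{pmatrix}.$$

Let $S=\{s_0<\dots<s_m\}$ and $h_j=s_j-s_{j-1}$. A *null spline* is a twice continuously differentiable piecewise cubic that vanishes at all its knots. Let $u$ be the null spline with knots $S$ and state $(1,0)$ at $s_0$. Its state at $s_j$ is $(-1)^j(x_j,y_j)$, where $(x_j,y_j)$ is obtained by applying $\mathbf T(h_j)\cdots\mathbf T(h_1)$ to $(1,0)$. It follows that

$$x_j\ge2x_{j-1},\qquad 3/2\le h_jy_j/x_j\le2\qquad(j\ge1).\tag{2.4}$$

Similarly, let $v$ be the null spline with state $(1,0)$ at $s_m$. By reflection, the absolute values of its state are multiplied by $\mathbf T(h_j)$ when we move from $s_j$ to $s_{j-1}$. In particular,

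$$\frac3{h_j}\le\frac{u''(s_j)}{u'(s_j)}\le\frac4{h_j}\quad(j>0),\qquad \frac3{h_{j+1}}\le-\frac{v''(s_j)}{v'(s_j)}\le\frac4{h_{j+1}}\quad(j<m).\tag{2.5}$$

The next estimate involves only the two lengths $h_i$ and $h_j$. This matters because omitting points may create neighboring intervals whose ratio exceeds $q_p$.

**LEMMA 2.1.** *There is a number $\gamma\in(1,3)$, depending only on $p$, such that for $1\le i\le j\le m$*

$$x_ih_i^\theta\le\frac43\left(\frac{h_i}{q_p^{\,j-i}h_j}\right)^{\gamma}x_jh_j^\theta .$$

*Proof.* Put $\zeta_0=q_p^\theta-2>0$. By (2.1) we have $2+3/\zeta_0=q_p^{\theta+1}$. As functions of $\log\zeta$, both $\log(2+\zeta)$ and $\log(2+3/\zeta)$ are convex. The first has positive derivative and the second has negative derivative. We may therefore choose $\alpha\in(0,1)$ so that

$$\psi(\zeta)=(2+\zeta)^\alpha(2+3/\zeta)^{1-\alpha}$$

has its minimum over $\zeta>0$ at $\zeta_0$. The minimum is $q_p^\gamma$ with $\gamma=\theta+1-\alpha$.

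Let $\Phi_j=x_j^\alpha y_j^{1-\alpha}$. For $j\ge1$ we have $\Phi_{j+1}/\Phi_j=\psi(h_{j+1}y_j/x_j)\ge q_p^\gamma$, so $\Phi_i\le q_p^{-\gamma(j-i)}\Phi_j$. Since $\Phi_jh_j^\gamma=x_jh_j^\theta(h_jy_j/x_j)^{1-\alpha}$, the result follows from (2.4). $\square$

For a piecewise cubic $w$ we write $J_s(w)=w''(s-)-w''(s+)$, where $w''$ is taken to be zero outside $[t_0,t_n]$. For $s\in S$, let $\ell_s$ be the distance from $s$ to the nearest other site of $S$.

**LEMMA 2.2.** *Let $w$ be continuously differentiable, zero on $S$, and cubic between consecutive sites of $S$.*

*(i) At each site of $S$ we have $|w'|\le\sum_{s\in S}\ell_s|J_s(w)|$.*

*(ii) If $h_i\le Kq_p^{|i-j|}h_j$ for all $i,j$, then $\|w\|\le mK^5\sum_{s\in S}\ell_s^{\theta+1}|J_s(w)|$.*

*Proof.* For $s\in S$, let $w_s$ equal $u/u'(s)$ to the left of $s$ and $v/v'(s)$ to the right. Then $J_{s'}(w_s)=0$ for $s'\ne s$, and $J_s(w_s)\ge3/\ell_s$ by (2.5). These $m+1$ functions are independent, and the space of all $w$ has dimension $m+1$. Hence $w=\sum c_sw_s$ with $|c_s|\le\ell_s|J_s(w)|/3$. By (2.4) and its reflection, $|w_s'|\le1$ on $S$. This proves (i).

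Let $s=s_j$ and $i\le j$. By (2.3) and Lemma 2.1, the norm of $w_s$ on $[s_{i-1},s_i]$ is at most

$$\frac{h_i^\theta x_i}{4x_j}\le\frac{K^3h_j^\theta}3\le3K^5\ell_s^\theta,$$

where we used $h_j\le3K\ell_s$. The same bound holds for $i>j$ by reflection. Summing over $i$ and $s$ proves (ii). $\square$

For an interior site $t$, let $\delta_t=f_Z'''(t+)-f_Z'''(t-)$. We call $\delta_t$ the *jump* at $t$. The following form of Green's identity describes the effect of omitting sites.

**LEMMA 2.3.** *For each $s\in S$,*

$$(e_S'u''-e_S''u')(s)=\sum_{t\in Z\setminus S,\ t<s}\delta_t\,u(t).$$

*Proof.* The function $V=e_S'''u-e_S''u'+e_S'u''-e_Su'''$ has derivative zero inside each data interval. At a site of $S$ both $e_S$ and $u$ vanish, so $V$ is continuous there and equals $e_S'u''-e_S''u'$. At an omitted site $t$ it increases by $\delta_tu(t)$. Finally, $V(t_0)=0$. $\square$

## 3. Approximation by constrained shortest paths.

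We call an instance *$K$-graded* if every $t_0t_n$-path $S$ in the $d$-graph has the following two properties:

(a) $h_i\le Kq_p^{|i-j|}h_j$ for all $i,j$;

(b) $h_j$ is at most $K$ times the length of any data interval in $[s_{j-1},s_j]$.

Let $\eta_t$ be the length of the shortest data interval with end point $t$. In a $K$-graded instance, an arc of such a path with end point $s$ has length between $\eta_s$ and $3K^2\eta_s$.

Given a path $S$ and numbers $\mu=(\mu_s)_{s\in S}$, let $r_S^\mu$ be the function that vanishes on $S$, has slope $\mu_s$ at each $s\in S$, and differs from $f_Z$ by a cubic on each arc of $S$. Its restriction to an arc $(s,s')$ depends only on $s,s',\mu_s,\mu_{s'}$.

Lemma 2.2 applies to $w=r_S^\mu-e_S$, and $J_s(w)=J_s(r_S^\mu)$. Put

$$D(S,\mu)=\max_{s\in S}\eta_s^{\theta+1}|J_s(r_S^\mu)|.$$

With $Q=(2nK)^C$, we obtain from Lemma 2.2(ii), (2.3) and (2.2), respectively,

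$$\|r_S^\mu-e_S\|\le Q\,D(S,\mu),\tag{3.1}$$

$$\|r_S^\mu-e_S\|+D(S,\mu)\le Q\max_{s\in S}\eta_s^\theta|\mu_s-e_S'(s)|,\tag{3.2}$$

$$\max_{s\in S}\eta_s^\theta|e_S'(s)|\le Q\|e_S\|.\tag{3.3}$$

**PROPOSITION 3.1.** *For a $K$-graded instance, a feasible set with error at most $(2nK)^C\,\mathrm{OPT}$ can be found in time polynomial in the input size. Given $K$, one also obtains a number $U$ with $U\le\mathrm{OPT}\le(2nK)^CU$.*

*Proof.* Take $\mu=0$. By (3.2) and (3.3), $\|r_S^0\|\le(1+Q^2)\|e_S\|$. By (2.2), $D(S,0)\le C\|r_S^0\|$, so (3.1) gives $\|e_S\|\le(1+CQ)\|r_S^0\|$.

It thus suffices to minimize $\|r_S^0\|$ within a constant factor. The $p$-th power of this norm is a sum of arc weights. For $p=\infty$ the norm is a maximum of arc weights. In both cases dynamic programming over the number of arcs, as in [3], finds the best path with at most $k$ arcs. By (2.2), the weights can be computed with relative error $\varepsilon$ by sampling each data interval at $O(1/\varepsilon)$ points. $\square$

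To come close to the optimum we also let the path choose the slopes.

**THEOREM 3.2.** *Given a $K$-graded instance, the number $K$ and $\varepsilon\in(0,1)$, a feasible set with error at most $(1+\varepsilon)\mathrm{OPT}$ can be found in time polynomial in the input size, $K$ and $1/\varepsilon$.*

*Proof.* Compute $U$ by Proposition 3.1. If $U=0$, the set found there is optimal. Otherwise, allow as slopes at a site $t$ the integer multiples of $\varepsilon U/(Q^2\eta_t^\theta)$ with absolute value at most $Q(2nK)^CU/\eta_t^\theta$. There are polynomially many of these. Call $(S,\mu)$ *nearly smooth* if $S$ is feasible, all slopes are allowed, and $D(S,\mu)\le\varepsilon U/Q$.

Let $S^*$ be optimal, and round the slopes of $e_{S^*}$ towards zero to such multiples. The rounded slopes $\mu^*$ are allowed, by (3.3). By (3.2), the pair $(S^*,\mu^*)$ is nearly smooth and $\|r_{S^*}^{\mu^*}\|\le\mathrm{OPT}+\varepsilon U$. On the other hand, every nearly smooth pair satisfies $\|e_S\|\le\|r_S^\mu\|+\varepsilon U$, by (3.1). A nearly smooth pair minimizing $\|r_S^\mu\|$ therefore has error at most $(1+2\varepsilon)\mathrm{OPT}$.

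To find one, form an acyclic digraph with a node $(s,s',\mu,\mu')$ for each arc $(s,s')$ and each pair of allowed slopes. Join this node to $(s',s'',\mu',\mu'')$ if the required bound on $J_{s'}$ holds. That bound depends only on these two nodes. The bounds on $J_{t_0}$ and $J_{t_n}$ specify the permitted first and last nodes. Nearly smooth pairs correspond to paths with at most $k$ nodes, and the objective is again a sum or a maximum of local weights. Dynamic programming finds the best path.

For a rational implementation, replace each $\eta_t^\theta$ by a rational number within a factor 2, which only changes $Q$, and compute the weights with relative error $\varepsilon$. The resulting factor is $1+O(\varepsilon)$, and we rescale $\varepsilon$. $\square$

**COROLLARY 3.3.** *SAPX has a fully polynomial approximation scheme on the instances with $\rho^d\le q_p$, where $d$ may be part of the input. For any fixed bound on $\rho$, it can be approximated within a factor $2^{O(n)}$ in polynomial time.*

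*Proof.* Let $\rho^d\le q_p$. Two data intervals in the same arc have ratio at most $\rho^d<3$, so (b) holds with $K=3n$. The first data intervals of the $i$-th and $j$-th arcs have ratio at most $q_p^{|i-j|}$, so (a) holds with the same $K$. Now apply Theorem 3.2. The second claim follows from Proposition 3.1, because every instance is $n\rho^n$-graded. $\square$

## 4. Subset sums on a uniform mesh.

The subset sum problem asks, for positive integers $a_0,\dots,a_N$, whether some of $a_1,\dots,a_N$ add up to $a_0$. It is NP-complete [6]. We shall choose data for which the sum in Lemma 2.3 detects a solution.

Put $W=a_0+\dots+a_N$, $B=4^{N+3}W$ and $B_j=B^{N+1-j}$. We use the constants

$$\lambda=2+\sqrt3,\qquad\chi=2+\tfrac54\sqrt3,\qquad\tau=-\chi/\lambda^2,\qquad\kappa=-\sqrt3/8.$$

Note that $-1/3<\tau<-1/4$.

Let $L\ge C_0N\log_2B$ be an integer, where $C_0$ is a sufficiently large constant. The constants $C$ below do not depend on $C_0$ or $L$, so we may assume $C^N\le2^{L/8}$ for each of them.

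The first sites are $0,1,\dots,P$, where $P=(2N+2)L$. The sites $L,2L,\dots,(2N+1)L$ are called *switches*, and $\{2jL,(2j+1)L\}$ is the *$j$-th pair* for $1\le j\le N$. Define

$$z_L=-a_0-\sum_{j=1}^NB_j,\qquad z_{2jL}=\tau^{-j}B_j,\qquad z_{(2j+1)L}=\tau^{-j}(B_j+a_j).$$

Then $\sum|z_t|\le2^{L/2}$. For a set $R=\{i_1<\dots<i_l\}$ of switches, put

$$z(R)=\sum_{\nu=1}^l\tau^{\nu-1}z_{i_\nu}.$$

We call $R$ a *certificate* if it consists of $L$ and one switch from each pair, and the numbers $a_j$ with $(2j+1)L\in R$, $j\geq 1$, add up to $a_0$. A certificate exists if and only if the subset sum instance is solvable.

**LEMMA 4.1.** *If $R$ is a certificate, then $z(R)=0$. Every other nonempty set of switches has $|z(R)|\ge1$.*

*Proof.* If $R$ consists of $L$ and one switch from each pair, all the $B_j$ cancel. Then $z(R)$ is the selected subset sum minus $a_0$, and the claim is clear.

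Otherwise, view $z(R)$ as a linear combination of the $B_i$ and the $a_i$. If $L\in R$, let $j$ be the first pair that does not meet $R$ exactly once. The coefficient of $B_j$ is then $-1$ or $\tau$. If $L\notin R$, let $j$ be the first pair that meets $R$. The coefficient of $B_j$ is then $\tau^{-j}$ or $\tau^{-j}(1+\tau)$.

In both cases this coefficient exceeds $1/4$ in absolute value, and $B_1,\dots,B_{j-1}$ have coefficient zero. All other coefficients are at most $3\cdot4^N$ in absolute value, and $W+\sum_{i>j}B_i\le2WB_j/B$. Hence $|z(R)|\ge(1/4-6/64)B_j\ge1$. $\square$

For each switch $t$, choose a rational jump $\delta_t$ with

$$|\kappa(-\lambda)^t\delta_t-z_t|\le4^{-L}.\tag{4.1}$$

This takes time polynomial in $L$. Since $t\ge L$, we have $|\delta_t|\le2^{-L}$.

In the next two lemmas, $S$ contains all of $0,\dots,P$ except for a set $R$ of switches. We write

$$F=\sum_{t\in R}\delta_tu(t).$$

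**LEMMA 4.2.** *We have $|F-z(R)|\le2^{-L}$. The state of $u$ at $P$ is $\pm(x,y)$, where $C^{-N}\lambda^P\le x\le\lambda^P$ and $|y/x-\sqrt3|\le2^{-L}$.*

*Proof.* We have $\mathbf T(1)^i=\lambda^i\mathbf\Pi+\lambda^{-i}(\mathbf I-\mathbf\Pi)$, where

$$\mathbf\Pi=\begin{pmatrix}1/2&\sqrt3/6\\ \sqrt3/2&1/2\end{pmatrix},\qquad\mathbf\Pi\,\mathbf T(2)\,\mathbf\Pi=\chi\mathbf\Pi.$$

The entries of $\mathbf I-\mathbf\Pi$ have the same absolute values as those of $\mathbf\Pi$. So each entry of $\mathbf T(1)^i$ equals that of $\lambda^i\mathbf\Pi$ up to relative error $\lambda^{-2i}$.

In $[0,P]$ the mesh $S$ consists of at most $2N+2$ runs of unit intervals, separated by single intervals of length 2. Each run has at least $L-2$ intervals. All the matrices $\mathbf T(h)$ and $\mathbf\Pi$ are positive. Replacing every run by the corresponding multiple of $\mathbf\Pi$ therefore causes a relative error of at most $(1+\lambda^{4-2L})^{2N+2}-1\le8^{-L}$ in each entry of a product.

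Up to this relative error, the states of $u$ at $i_\nu-1$ and at $P$ are

$$(-\lambda)^{i_\nu-1}\tau^{\nu-1}\left(\tfrac12,\tfrac{\sqrt3}2\right)\quad\text{and}\quad(-\lambda)^P\tau^{|R|}\left(\tfrac12,\tfrac{\sqrt3}2\right).$$

This proves the claims about $x$ and $y$.

A cubic that vanishes at $s$ and $s+2$, and has state $(x',y')$ at $s$, takes the value

$$\tfrac34x'+\tfrac12y'\tag{4.2}$$

at $s+1$. Thus $u(i_\nu)=\kappa(-\lambda)^{i_\nu}\tau^{\nu-1}$ up to relative error $8^{-L}$. By (4.1),

$$|F-z(R)|\le2^{L/2}8^{-L}+2(2N+1)4^{-L}\le2^{-L}.\qquad\square$$

**LEMMA 4.3.** *Assume also that $t_n>P$, that all data intervals have length at least 1, and that every omitted site beyond $P$ has jump zero. Then $|e_S|\le1$ on $[0,P]$. On $[P,t_n]$ the error $e_S$ is a multiple of $v$, and*

$$\tfrac18|F|\lambda^{-P}\le|e_S'(P)|\le C^N|F|\lambda^{-P}.$$

*Proof.* The function $r_S^0$ of Section 3 vanishes on each arc where $f_Z$ is a single cubic. On $[t-1,t+1]$, for $t\in R$, it is $\delta_t$ times a translate of one fixed function. Hence $|r_S^0|\le C2^{-L}$ and $\sum_s\ell_s|J_s(r_S^0)|\le CN2^{-L}$. Applying Lemma 2.2(i) and (2.3) to $r_S^0-e_S$ gives $|e_S|\le CN2^{-L}\le1$ on $[0,P]$.

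On $[P,t_n]$ the error is a null spline with $e_S''(t_n)=0$, so it is a multiple of $v$. Lemma 2.3 now gives

$$F=e_S'(P)\,u'(P)\left(\frac{u''(P)}{u'(P)}-\frac{v''(P)}{v'(P)}\right).$$

The last factor lies in $[3,8]$ by (2.5), and Lemma 4.2 bounds $u'(P)$. $\square$

We are free to specify the data through the jumps. Indeed, as $t_0=0$, the function

$$\frac16\sum_{i=1}^{n-1}\delta_{t_i}\left((t-t_i)_+^3-\frac{t_n-t_i}{t_n}\,t^3\right)\tag{4.3}$$

is a natural spline with any prescribed jumps, and its values at the sites can be computed in polynomial time.

Large jumps prevent sites from being omitted. If all data intervals have length at least 1, then (2.2) with $\nu=3$ gives

$$\|e_S\|\ge|\delta_t|/C\qquad\text{for every }t\in Z\setminus S.\tag{4.4}$$

## 5. Lower bounds.

By Section 4, a wrong choice of switches leaves a small slope at $P$, and a certificate leaves a much smaller one. Above the threshold, a geometric mesh amplifies this slope until it dominates the error.

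**THEOREM 5.1.** *Fix $d\in\{2,3,\dots,\infty\}$, a number $\rho_0>1$ with $\rho_0^d>q_p$, and $\varepsilon\in(0,1)$. It is NP-hard to approximate SAPX within a factor $2^{n^{1-\varepsilon}}$ on the instances with $\rho\le\rho_0$.*

*Proof.* Assume first that $d$ is finite. Fix a rational $\omega\in(1,\rho_0]$ with $q:=\omega^d>q_p$. Put $\beta=\beta(q)$ and $\Gamma=q^\theta/\beta$, so that $\Gamma>1$. Let $H=C_1P$, where $C_1$ is a fixed integer with $\Gamma^{C_1}\ge\lambda^2$. Then

$$M:=\lambda^{-P}\Gamma^H\ge\lambda^P.$$

After the sites $0,\dots,P$, append data intervals of lengths $\omega,\omega^2,\dots,\omega^{dH}$. The local mesh ratio is $\omega$. Group the new intervals into $H$ *blocks* of $d$ consecutive intervals. Block $j$ has length $hq^j$ for a constant $h$.

The $d-1$ sites inside each block are called *free* and get jump zero. The switches get the jumps (4.1). All other interior sites are called *locked* and get the jump $\lceil q\rceil^{2H}\ge M$. The data are given by (4.3), and

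$$k=n-(d-1)H-(N+1).$$

We have $n=O(NL)$, and the instance is constructed in time polynomial in $L$.

For a set $S$ containing all locked sites, define the amplification

$$G=\|v\|_{L_p[P,t_n]}\,/\,|v'(P)|.$$

We claim that

$$G\ge C^{-N}\Gamma^H\ \text{ if $S$ has at most $N$ free sites},\qquad G\le C\,\Gamma^H\ \text{ if it has none}.\tag{5.1}$$

Let $\xi_j$ be the vector $(|v'|,\,hq^j|v''|/2)$ at the right end of block $j$, where $j=0$ refers to $P$. Then $\xi_H=(1,0)$. If $S$ has no free site in block $j$, the formula for $\mathbf T(hq^j)$ gives $\xi_{j-1}=\mathbf A_q\xi_j$. Otherwise $\mathbf A_q$ is replaced by one of finitely many matrices. These do not depend on $j$, because the blocks are scaled copies of each other.

The maximum norm weighted by the positive eigenvector of $\mathbf A_q$ gives $\mathbf A_q$ the operator norm $\beta$. With at most $N$ exceptional blocks we get $|v'(P)|\le C^N\beta^H$. The last data interval has length $q^H$ and $v'(t_n)=1$, so by (2.2) the norm of $v$ on this interval is at least $q^{\theta H}/C$. This proves the first part of (5.1).

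If no block is exceptional, the first entry of $\xi_j$ is within a constant factor of $\beta^{H-j}$, as $\mathbf A_q$ is positive. By (2.3), the norm of $v$ on block $j$ is at most $C\beta^{H-j}q^{\theta j}$. Since $\Gamma>1$, these bounds add up to at most $Cq^{\theta H}$. Dividing by $|v'(P)|\ge\beta^H/C$ proves the second part.

Suppose that a certificate exists. Omit it together with all free sites. The resulting set $S$ is feasible, and $|F|\le2^{-L}$ by Lemmas 4.1 and 4.2. Lemma 4.3 and (5.1) give $\|e_S\|\le P+C^N2^{-L}M$. Since $P\le2^{-L}\lambda^P$, it follows that

$$\|e_S\|\le C^N2^{-L}M.\tag{5.2}$$

Next, let $S$ be any set of at most $k+1$ sites, including $t_0$ and $t_n$, whose omitted switches do not form a certificate. We show that

$$\|e_S\|\ge C^{-N}M.\tag{5.3}$$

If a locked site is omitted, this follows from (4.4). Otherwise, by the choice of $k$, the set $S$ contains at most $N$ of the $(d-1)H+2N+1$ free sites and switches. Some switch is then omitted, so $|F|\ge1/2$ by Lemmas 4.1 and 4.2. Lemma 4.3 and (5.1) give (5.3).

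The ratio between the bounds (5.3) and (5.2) exceeds $2^{L/2}$. Choose $L$ polynomial in the size of the subset sum instance, with $L\ge N^{2/\varepsilon}$ and $L$ sufficiently large. Then $n^{1-\varepsilon}\le CL^{1-\varepsilon/2}\le L/2$. An algorithm with the stated guarantee must therefore omit a certificate whenever one exists, and so it decides subset sum.

The proof of (5.3) did not use the restriction on the gaps. For $d=\infty$ we may thus use the instance constructed for any finite $d'\geq2$ with $\rho_0^{d'}>q_p$. $\square$

Together with Corollary 3.3 this settles every bound on the mesh ratio, including the critical one.

**COROLLARY 5.2.** *Assume P $\ne$ NP, and fix an integer $d\ge2$ and a number $\rho_0\ge1$. On the instances with $\rho\le\rho_0$, SAPX has a fully polynomial approximation scheme if $\rho_0\le q_p^{1/d}$. Otherwise it can be approximated in polynomial time within $2^{O(n)}$, but not within $2^{n^{1-\varepsilon}}$ for any $\varepsilon>0$.*

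Some values obtained from (2.1) are given below.

| $p$ | $q_p$ | threshold $\sqrt{q_p}$ for 2-graphs |
|---|---|---|
| $1$ | $1.722\ldots$ | $1.312\ldots$ |
| $2$ | $1.997\ldots$ | $1.413\ldots$ |
| $\infty$ | $(3+\sqrt5)/2$ | $(1+\sqrt5)/2$ |

On a uniform mesh nothing is amplified. In the maximum norm the slope at $P$ can still be detected, because it disturbs a balance between equal peaks of the error.

**THEOREM 5.3.** *Let $p=\infty$ and fix $d\in\{2,3,\dots,\infty\}$. For the sites $0,1,\dots,n$, it is NP-hard to decide whether $\mathrm{OPT}$ is at most a given rational number.*

*Proof.* Let $M_4$ be the cubic B-spline with knots $-2,\dots,2$, so that $M_4(0)=2/3$ and $M_4(\pm1)=1/6$. Put

$$\varphi(t)=\tfrac37\big(4M_4(t)-M_4(t-1)-M_4(t+1)\big).$$

This even function is supported on $[-3,3]$. On $[0,1]$ it equals $1-\frac{15}7t^2+\frac87t^3$, which decreases from 1 to 0. For $|t|\ge1$ we have $|\varphi(t)|\le2/7$.

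Let $n=P+18(N+1)$ and

$$b(t)=\sum_{i=0}^{3N+2}\varphi(t-P-3-6i).$$

Then $|b|\le1$, and $b$ vanishes on $[0,P]$ and at $P+2,P+4,\dots,n$. The free sites are now $P+1,P+3,\dots,n-1$, and the interior sites that are neither free nor switches are locked. Let $\tilde f$ be the spline (4.3) with jumps (4.1) at the switches, zero at the free sites, and a large constant at the locked sites. The data are the values of the natural spline $\tilde f+b$, and $k=n-10(N+1)$. By (4.4), the constant can be chosen so that omitting a locked site gives error at least 2.

Suppose that a certificate exists, and omit it together with all free sites. The resulting set $S$ is feasible. Since $b$ vanishes on $S$, we have $e_S=\tilde e_S+b$, where $\tilde e_S$ is the error for the data $\tilde f$. On $[P,n]$ the slopes of $v$ at the knots decrease in absolute value. Lemmas 4.1–4.3 and (2.3) therefore give

$$\|e_S\|\le1+C^N2^{-L}\lambda^{-P}.\tag{5.4}$$

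Now let $S$ be a feasible set that contains all locked sites and whose omitted switches do not form a certificate. It contains at most $N$ free sites and switches. Thus some switch is omitted, and $1/2\le|F|\le2^L$. Moreover, one of the $N+1$ windows $[s,s+18]$, with $s=P+18i$, contains no free site of $S$.

On this window $g=e_S-b$ is a null spline with knots $s,s+2,\dots,s+18$. It has the same state at $s$ as $e_S$. By Lemma 2.3,

$$(g'u''-g''u')(s)=F+F',$$

where $F'$ is the contribution of the omitted free sites to the left of $s$.

We check that $F'$ cannot cancel $F$. Between $P$ and $s$ the state of $u$ is multiplied by $O(N)$ matrices $-\mathbf T(1)$ and $-\mathbf T(2)$, and the jumps at the free sites come from a fixed finite set of rationals. With $x,y$ as in Lemma 4.2, it follows from (4.2) that $F'=c_1x+c_2y$. Here $c_1,c_2$ are rationals with numerators and denominators at most $C^N$ in absolute value.

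If $c_1=c_2=0$, then $F'=0$. Otherwise $c_1^2-3c_2^2$ is a nonzero rational with denominator at most $C^N$, which implies $|c_1+c_2\sqrt3|\ge C^{-N}$. Lemma 4.2 then gives $|F'|\ge C^{-N}\lambda^P>2^L+1$. In both cases $|F+F'|\ge1/2$. The state of $u$ at $s$ has norm at most $C^N\lambda^P$, so the state of $g$ at $s$ has norm at least $C^{-N}\lambda^{-P}$.

Let $g_1,g_2,g_3$ be the values of $g$ at $s+3$, $s+9$ and $s+15$. At these three points $b=1$. The matrix $(-\mathbf T(2))^3$ has trace $-52$ and determinant 1, so the Cayley–Hamilton theorem and (4.2) give

$$g_1+52g_2+g_3=0.$$

Hence $\max_i g_i\ge\frac1{53}\max_i|g_i|$.

The fixed linear map from the state of $g$ at $s$ to $(g_1,g_2)$ is injective. Indeed, if $g_1=0$, the state at $s+2$ is $c(2,-3)$ for some $c$. The state at $s+4$ is then $c(2,3)$, and the state at $s+8$ is $c$ times a positive vector. So $g_2=0$ forces $c=0$. We conclude that

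$$\|e_S\|\ge1+\max_ig_i\ge1+C^{-N}\lambda^{-P}.\tag{5.5}$$

Take $L$ polynomial in the size of the subset sum instance, and compute a rational $\sigma$ within a factor 2 of $2^{-L/2}\lambda^{-P}$. By (5.4) and (5.5), $\mathrm{OPT}\le1+\sigma$ if and only if a certificate exists. $\square$

## 6. Conclusions.

The shortest path approach to data reduction extends to natural cubic splines, with an arbitrarily small loss, whenever $\rho^d\le q_p$. For fixed $d\geq2$ and any larger bound on $\rho$, no polynomial algorithm achieves the factor $2^{n^{1-\varepsilon}}$ unless P = NP. This transition already occurs in the 2-graphs of [3], where the linear problem is solvable by linear programming on every mesh.

The meshes in Theorem 5.1 have an exponentially large ratio between the longest and the shortest data interval. A superpolynomial ratio is necessary unless P = NP, since Theorem 3.2 gives an approximation scheme whenever this ratio is polynomially bounded. Below the threshold we have proved hardness of the exact problem only for the maximum norm, and the case $p<\infty$ remains open. For splines of higher degree the state has more than two components, and we do not know whether the stability and complexity thresholds still coincide.
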